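\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Trichotomy for the Worst-case Nonergodic Complexity of the Multi-block Linearized Generalized ADMM with Fixed Constraint Matrices}
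\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linearly constrained separable convex problems with $m$ blocks, the linearized generalized alternating direction method of multipliers (L-GADMM) reduces the squared difference of successive iterates at the nonergodic rate $\cO(1/t)$. This paper determines when that rate is sharp, and what replaces it when it is not. We fix the constraint matrices, prescribe which blocks are strongly convex and which are smooth (with fixed moduli), and take the worst case over all such problems that have a KKT point. The proximal terms are positive semidefinite and make the quadratic parts of the subproblems positive definite. For every penalty parameter and every relaxation factor in $(0,2)$, we prove that the worst-case rate is linear, or $\Theta(1/t^2)$, or $\Theta(1/t)$. No intermediate order occurs. The case is decided by a system of bilinear equations in which no parameter of the algorithm appears. This criterion is a rank test if no block is prescribed to be both smooth and strongly convex, and it is NP-hard to check in general. We also find exactly the block dimensions for which almost every constraint matrix gives the rate $\cO(1/t^2)$.
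\end{abstract}

\section{Introduction}
The subject of this paper is the convex program with $m\ge2$ blocks
\begin{equation}\label{P}
\min\Big\{\vartheta(x):=\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ \A x:=\sum_{i=1}^m\A_ix_i=b\Big\},
\end{equation}
where $\A_i\in\R^{\ell\times n_i}$, $b\in\R^\ell$, $n=\sum_in_i$, and each $\vartheta_i:\R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex. A constraint $x_i\in\mathcal X_i$ is included in $\vartheta_i$ as an indicator function. We assume throughout that the set of KKT points
\[
\W^*=\{w=(x,y)\mid \A^\top y\in\partial\vartheta(x),\ \A x=b\}
\]
is nonempty. Models of this form usually combine blocks of different kinds, such as smooth losses, strongly convex fitting terms, norms and cone constraints.

For $m=2$, the standard method is the ADMM of \cite{GM,GlM}. Eckstein and Bertsekas \cite{EB} introduced a relaxation factor $\gamma$, and Fang et al.\ \cite{FHLY} added proximal terms, which gives the L-GADMM. To write it for \eqref{P}, choose $1\le q<m$, put $u=(x_1,\dots,x_q)$ and $v=(x_{q+1},\dots,x_m)$, and split $\vartheta(x)=f(u)+g(v)$ and $\A x=\B_1u+\B_2v$ accordingly. The scheme is
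\begin{equation}\label{alg}
\left\{
\begin{aligned}
u^{k+1}&=\argmin_u\Big\{f(u)+\frac\rho2\Big\|\B_1u+\B_2v^k-b-\frac{y^k}{\rho}\Big\|^2+\frac12\|u-u^k\|_{\G_1}^2\Big\},\\
v^{k+1}&=\argmin_v\Big\{g(v)+\frac\rho2\Big\|\gamma r^k+\B_2(v-v^k)-\frac{y^k}{\rho}\Big\|^2+\frac12\|v-v^k\|_{\G_2}^2\Big\},\\
y^{k+1}&=y^k-\rho\big(\gamma r^k+\B_2(v^{k+1}-v^k)\big),
\end{aligned}\right.
\end{equation}
where $r^k=\B_1u^{k+1}+\B_2v^k-b$. Our standing assumption on the parameters is
\begin{equation}\label{par}
\rho>0,\qquad \gamma\in(0,2),\qquad \G_j\succeq0,\qquad M_j:=\G_j+\rho\B_j^\top\B_j\succ0\quad(j=1,2).
\end{equation}
The ADMM is the case $\gamma=1$, $\G_1=0$, $\G_2=0$. The multi-block L-GADMM of He, Zhang and Li \cite{HZL} is the case $q=m-1$, $\G_2=P_m$, in which $\G_1$ has diagonal blocks $P_i$ and off-diagonal blocks $-\rho\A_i^\top\A_j$. Its first $m-1$ blocks are updated in parallel. (An indefinite $P_m$ is admitted in the statement of that algorithm, but its analysis uses $P_m\succ0$. We do not treat indefinite proximal terms.)

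The nonergodic estimate $\|w^t-w^{t+1}\|^2=\cO(1/t)$ was proved, in suitable weighted norms, in \cite{HY} for the ADMM, in \cite{FHLY} for the two-block L-GADMM, and in \cite{HZL} for $m$ blocks. For the objective error and the constraint violation it gives only $\cO(1/\sqrt t)$, whereas the averaged iterates achieve $\cO(1/t)$. Davis and Yin \cite{DY1} showed in infinite dimensions that the exponent cannot be improved in general. Recently, Chen et al.\ \cite{CSYZZ} gave a matching lower bound for the ADMM with one particular constraint, $x_1-x_2=0$ in $\R^3$. In the other direction, several sufficient conditions for faster rates are known. The squared residual is $\cO(1/t^2)$ for Douglas--Rachford splitting on the real line \cite{DY1}, and for two blocks when one is strongly convex and the penalty is small \cite{DY2}; see also \cite{ZAK}. Certain combinations of strong convexity, smoothness and rank conditions give linear convergence \cite{DeY,DY2,LMZ}. For linear programs there are linear rates whose constants depend on the instance \cite{LY}.

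These results do not say which rate belongs to a given model, that is, to given matrices $\A_1,\dots,\A_m$ and a given list of smooth and strongly convex blocks. We answer this question. Let $\cS$ and $\D$ be the index sets of the blocks prescribed to be strongly convex and to have Lipschitz gradients, respectively. Define
\begin{equation}\label{KL}
\K=\{\xi\mid\A\xi=0,\ \xi_i=0\ (i\in\cS)\},\qquad
\Y=\{\eta\mid\A_i^\top\eta=0\ (i\in\D)\},\qquad \cL=\A^\top\Y .
\end{equation}

\begin{definition}\label{def}
A pair $(\xi,\pi)\in\K\times\cL$ is a \emph{null pair} if $\xi_i^\top\pi_i=0$ for $i=1,\dots,m$. A null pair is \emph{overlapping} if there is a block $j$ with $\xi_j\ne0$ and $\pi_j\ne0$. The structure $(\A,\cS,\D)$ has \emph{type I} if $\K=\cL=\{0\}$, \emph{type III} if it has an overlapping null pair, and \emph{type II} otherwise.
\end{definition}

\noindent\textbf{Contributions.}
\begin{itemize}
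\item Under \eqref{par}, for a fixed structure and fixed moduli, the worst-case value of $\|w^t-w^{t+1}\|^2/\dist^2(w^0,\W^*)$ decays linearly for type I, is $\Theta(1/t^2)$ for type II, and is $\Theta(1/t)$ for type III. The same holds for the squared KKT residual (Theorem \ref{main}). Thus no choice of grouping, penalty, relaxation factor or proximal matrices within \eqref{par} moves a structure from one case to another.
\item If $\cS\cap\D=\emptyset$, the type is given by a rank test (Theorem \ref{rank}). In general it is NP-hard to tell type II from type III (Theorem \ref{hard}).
\item The matrices $\A$ of type III form a set of positive measure if and only if
\[
\sum_{i\in\D}n_i<\ell<\sum_{i\notin\cS}n_i\qquad\text{and}\qquad
\sum_{i\notin\cS\cup\D}(n_i-1)>\sum_{i\in\cS\cap\D}n_i
\]
(Theorem \ref{generic}). For all other dimensions, the rate is $\cO(1/t^2)$ for almost every $\A$.
\end{itemize}
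The constants depend on the structure, the moduli and the parameters, and we do not compute them. They do not otherwise depend on the functions $\vartheta_i$ or on $b$. As in \cite{CSYZZ}, the instance that attains a lower bound depends on $t$.

The main step is the upper bound for type II. Its hypothesis concerns only the zeros of a bilinear system. We turn this hypothesis into an error bound with exponent one (Lemma \ref{eb}), deduce an inequality between any four points of an orbit, and use it to control second differences of the orbit on every time scale.

Section 2 fixes the notation and proves the error bound. Section 3 puts \eqref{alg} in fixed-point form and shows its global convergence. The three rates are established in Section 4. Section 5 explains how to determine the type and gives applications, including the calibration of correlation matrices. Section 6 concludes.

\section{Preliminaries}
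We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|z\|_G^2=z^\top Gz$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The subspaces $\K$ and $\cL$ in \eqref{KL} are orthogonal to each other.

Fix $0<\mu\le\nu$. Let $\cC$ be the class of all instances $(\vartheta_1,\dots,\vartheta_m,b)$ of \eqref{P} such that $\W^*\ne\emptyset$, $\vartheta_i$ is $\mu$-strongly convex for $i\in\cS$, and $\vartheta_i$ has a $\nu$-Lipschitz gradient on $\R^{n_i}$ for $i\in\D$. With $x^k=(u^k,v^k)$ and $w^k=(x^k,y^k)$, the worst-case nonergodic rate is
\begin{equation}\label{E}
E(t)=\sup\Big\{\frac{\|w^t-w^{t+1}\|^2}{\dist^2(w^0,\W^*)}\ \Big|\ (\vartheta_1,\dots,\vartheta_m,b)\in\cC,\ w^0\notin\W^*\Big\}.
\end{equation}
Using the positive definite $\mathcal H$-norm of \cite{HZL} instead changes $E(t)$ by a bounded factor. The KKT residual is
\[
\Res(w)=\dist(\A^\top y,\partial\vartheta(x))+\|\A x-b\|.
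\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\A,\cS,\D,\mu,\nu$ and the parameters of \eqref{alg}.

If $p_i\in\partial\vartheta_i(x_i)$ and $p_i'\in\partial\vartheta_i(x_i')$, then monotonicity, strong monotonicity and cocoercivity \cite{BH} give
\begin{equation}\label{mono}
\ip{x_i-x_i'}{p_i-p_i'}\ \ge\
\begin{cases}
0&\text{for every } i,\\
\mu\|x_i-x_i'\|^2&\text{for } i\in\cS,\\
\nu^{-1}\|p_i-p_i'\|^2&\text{for } i\in\D.
\end{cases}
\end{equation}
The next lemma uses the function values, and not only monotonicity.

\begin{lemma}\label{four}
Let $p^\alpha\in\partial\vartheta(x^\alpha)$ for $\alpha=1,\dots,4$, and put $e^{\alpha\beta}=\ip{x^\alpha-x^\beta}{p^\alpha-p^\beta}$. Then
\[
\sum_{i=1}^m\big|\ip{x_i^1-x_i^2}{p_i^3-p_i^4}\big|\le e^{13}+e^{14}+e^{23}+e^{24}.
\]
\end{lemma}
\begin{proof}
The Bregman distances $\phi_i^{\alpha\beta}=\vartheta_i(x_i^\alpha)-\vartheta_i(x_i^\beta)-\ip{p_i^\beta}{x_i^\alpha-x_i^\beta}$ are nonnegative, and $\sum_i(\phi_i^{\alpha\beta}+\phi_i^{\beta\alpha})=e^{\alpha\beta}$. The claim follows from the identity
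$\ip{x_i^1-x_i^2}{p_i^3-p_i^4}=\phi_i^{14}+\phi_i^{23}-\phi_i^{13}-\phi_i^{24}$.
\end{proof}

We also need a standard way of separating the scales of a sequence.

\begin{lemma}\label{flag}
Every sequence of nonzero vectors $x(\tau)\in\R^n$ has a subsequence along which $x(\tau)=\sum_{\alpha=1}^{N}\varepsilon_\alpha(\tau)\xi^\alpha$, where $\xi^1,\dots,\xi^N$ are fixed orthonormal vectors, $\varepsilon_\alpha(\tau)>0$, and $\varepsilon_{\alpha+1}(\tau)/\varepsilon_\alpha(\tau)\to0$.
\end{lemma}
\begin{proof}
Pass to a subsequence with $x(\tau)/\|x(\tau)\|\to\xi^1$ and $\varepsilon_1(\tau):=\ip{x(\tau)}{\xi^1}>0$. The remainder $x(\tau)-\varepsilon_1(\tau)\xi^1$ is orthogonal to $\xi^1$ and is $o(\varepsilon_1(\tau))$. If it vanishes along a subsequence, we stop. Otherwise we repeat the argument for the remainder. The process ends after at most $n$ steps.
\end{proof}

The following error bound is the reason why there are no intermediate rates. It is similar in spirit to V\"aliaho's theorem \cite{V} that the sign conditions defining sufficient matrices imply the quantitative $P_*$ inequality.

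\begin{lemma}\label{eb}
Suppose that the structure is not of type III. Then there is $\Lambda>0$ such that, for all $x,p\in\R^n$,
\[
\max\big\{|\ip{p}{\Pi_\K x}|,\ |\ip{\Pi_\cL p}{x}|\big\}\le\Lambda\,\Gamma(x,p),
\]
where $\Gamma(x,p)=\sum_{i=1}^m|\ip{x_i}{p_i}|+\dist(x,\K)\dist(p,\cL)$.
\end{lemma}
\begin{proof}
We use only that $\K\perp\cL$ and that there is no overlapping null pair. These properties are symmetric in $\K$ and $\cL$, so it suffices to bound the first term. Suppose that there are sequences $x=x(\tau)$ and $p=p(\tau)$ with
\begin{equation}\label{contra}
|\ip{p}{\Pi_\K x}|>\tau\,\Gamma,\qquad\Gamma=\Gamma(x,p),\qquad\tau\to\infty.
\end{equation}
These vectors are nonzero. By Lemma \ref{flag} we may write
\[
x=\sum_\alpha\varepsilon_\alpha\xi^\alpha,\qquad p=\sum_\beta\theta_\beta\pi^\beta .
\]
All estimates below are for large $\tau$.

Let $\alpha_0$ be the first index with $\xi^{\alpha_0}\notin\K$, and let $\alpha_0=\infty$ if there is none. Put $\hat x=\sum_{\alpha<\alpha_0}\varepsilon_\alpha\xi^\alpha\in\K$ and $\tilde x=x-\hat x$. Either $\tilde x=0$, or $\tilde x/\|\tilde x\|\to\xi^{\alpha_0}\notin\K$. In both cases $\|\tilde x\|=\cO(\dist(x,\K))$. Define $\beta_0$, $\hat p\in\cL$ and $\tilde p$ in the same way. Then
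\begin{equation}\label{tt}
\|\tilde x\|\,\|\tilde p\|=\cO(\Gamma).
\end{equation}
Since $\hat p\perp\K$, we obtain
\begin{equation}\label{split}
\ip{p}{\Pi_\K x}=\ip{\tilde p}{\hat x}+\ip{\tilde p}{\Pi_\K\tilde x}=\sum_{i=1}^m\ip{\tilde p_i}{\hat x_i}+\cO(\Gamma).
\end{equation}

Let $I$ be the set of blocks $i$ such that $\xi_i^\alpha\ne0$ for some $\alpha<\alpha_0$ and $\pi_i^\beta\ne0$ for some $\beta<\beta_0$. If $i\notin I$, then $\hat x_i=0$ or $\hat p_i=0$. In the first case the $i$th term in \eqref{split} vanishes. In the second case it equals $\ip{p_i}{x_i}-\ip{\tilde p_i}{\tilde x_i}$, which is $\cO(\Gamma)$ by \eqref{tt}.

It remains to treat the blocks in $I$, when $I\neq\emptyset$. For $i\in I$, let $\alpha(i)$ and $\beta(i)$ be the least indices with $\xi_i^{\alpha(i)}\ne0$ and $\pi_i^{\beta(i)}\ne0$. Then
\begin{equation}\label{lead}
x_i=\varepsilon_{\alpha(i)}\big(\xi_i^{\alpha(i)}+o(1)\big),\quad
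p_i=\theta_{\beta(i)}\big(\pi_i^{\beta(i)}+o(1)\big),\quad
\ip{\tilde p_i}{\hat x_i}=\cO(\varepsilon_{\alpha(i)}\theta_{\beta(i)}).
\end{equation}
Pass to a subsequence along which one fixed $j\in I$ maximizes $\varepsilon_{\alpha(i)}\theta_{\beta(i)}$, and put $\alpha=\alpha(j)$, $\beta=\beta(j)$. The pair $(\xi^\alpha,\pi^\beta)$ lies in $\K\times\cL$, and both of its $j$th blocks are nonzero. By hypothesis it is not a null pair, so $\ip{\xi_i^\alpha}{\pi_i^\beta}\ne0$ for some $i$. This $i$ belongs to $I$, with $\alpha(i)\le\alpha$ and $\beta(i)\le\beta$. If one of these inequalities were strict, then $\varepsilon_{\alpha(i)}\theta_{\beta(i)}/(\varepsilon_\alpha\theta_\beta)\to\infty$, contrary to the choice of $j$. Hence both are equalities, and \eqref{lead} gives
\[
\Gamma\ge|\ip{x_i}{p_i}|=\varepsilon_\alpha\theta_\beta\big(|\ip{\xi_i^\alpha}{\pi_i^\beta}|+o(1)\big).
\]
Thus $\varepsilon_\alpha\theta_\beta=\cO(\Gamma)$. By \eqref{lead} and the choice of $j$, all terms of \eqref{split} that belong to $I$ are $\cO(\Gamma)$ too. This contradicts \eqref{contra}.
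\end{proof}

\section{The fixed-point form and global convergence of the L-GADMM scheme}
This section rewrites \eqref{alg} as the iteration of a Euclidean nonexpansive map. The change of variables is in the tradition of \cite{EB,BCLN}, and it allows $\G_1$ and $\G_2$ to be singular.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1} The L-GADMM for problem \eqref{P}\\
\midrule
Choose $q$, parameters $\rho,\gamma,\G_1,\G_2$ satisfying \eqref{par}, and any $w^0\in\R^{n+\ell}$.\\
\textbf{for} $k=0,1,\dots,t-1$: obtain $w^{k+1}$ from $w^k$ by \eqref{alg}.\\
Return the last iterate $w^t$.\\
\bottomrule
\end{tabular}
\end{center}

Let $\G=\operatorname{diag}(\G_1,\G_2)$ and $\bar\B=(\B_1,0)\in\R^{\ell\times n}$. For $x=(u,v)$ define the linear map
\[
\Phi(x,y)=\Big(\G^{1/2}x,\ \frac{y+\rho\B_2v}{\sqrt{\gamma\rho}}\Big).
\]
Given $\omega=(\omega_1,\omega_2)\in\R^n\times\R^\ell$, consider the following system in $x$, $y$, $p$ and $s=(s_1,s_2)$:
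\begin{align}
&p=\A^\top y-\rho\bar\B^\top(\A x-b)+\G^{1/2}s_1\ \in\ \partial\vartheta(x),\label{R1}\\
&\omega=\Phi(x,y)+(s_1,0),\qquad s_2=\sqrt{\gamma\rho}\,(\A x-b).\label{R2}
\end{align}
Write $p=(p_u,p_v)$ and $\omega_1=(\omega_u,\omega_v)$. After eliminating $s$, the system reads
\begin{equation}\label{tri}
\begin{aligned}
p_v+M_2v&=\sqrt{\gamma\rho}\,\B_2^\top\omega_2+\G_2^{1/2}\omega_v,&\qquad p_v&\in\partial g(v),\\
y&=\sqrt{\gamma\rho}\,\omega_2-\rho\B_2v,\\
p_u+M_1u&=\B_1^\top\big(y-\rho(\B_2v-b)\big)+\G_1^{1/2}\omega_u,& p_u&\in\partial f(u).
\end{aligned}
\end{equation}
Since $M_1,M_2\succ0$, it has exactly one solution $(x(\omega),y(\omega),p(\omega),s(\omega))$, and this solution is $C$-Lipschitz in $\omega$. We set
\[
U\omega=\omega-s(\omega).
\]
If $s(\omega)=0$, then $(x,y)\in\W^*$ and $\omega=\Phi(x,y)$. Conversely, if $(x,y)\in\W^*$, then $(x,y,\A^\top y,0)$ is the solution for $\omega=\Phi(x,y)$. Hence $\Fix U=\Phi(\W^*)$. In analogy with \eqref{E}, let $E_U(t)$ be the supremum of $\|U^t\omega-U^{t+1}\omega\|^2/\dist^2(\omega,\Fix U)$ over $\cC$ and over $\omega\notin\Fix U$.

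\begin{lemma}\label{equiv}
For every $t\ge0$, $E(t)$ is finite and $E(t)\ge cE_U(t+2)$. For $t\ge2$ we have $E(t)\le CE_U(t-2)$. Moreover, every run of Algorithm 1 satisfies
\begin{equation}\label{res}
c\Res(w^{k+1})\le\|w^k-w^{k+1}\|\le C\Res(w^k).
\end{equation}
\end{lemma}
\begin{proof}
By the optimality conditions of the subproblems, \eqref{alg} is equivalent to
\begin{equation}\label{opt}
\begin{gathered}
p_u^{k+1}:=\B_1^\top(y^k-\rho r^k)+\G_1(u^k-u^{k+1})\in\partial f(u^{k+1}),\\
p_v^{k+1}:=\B_2^\top y^{k+1}+\G_2(v^k-v^{k+1})\in\partial g(v^{k+1}),\\
y^{k+1}+\rho\B_2v^{k+1}=y^k+\rho\B_2v^k-\gamma\rho r^k.
\end{gathered}
\end{equation}
The map $w^k\mapsto w^{k+1}$ is $C$-Lipschitz by \eqref{par}, and it fixes the points of $\W^*$. So $E(t)$ is finite. For $k\ge1$ define the auxiliary sequence
\begin{equation}\label{om}
\omega^k=\Big(\G^{1/2}(u^k,v^{k-1}),\ \frac{y^k+\rho\B_2v^k}{\sqrt{\gamma\rho}}\Big).
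\end{equation}
Comparing \eqref{opt} with \eqref{R1}--\eqref{R2}, we find
\begin{equation}\label{dict}
x(\omega^k)=(u^{k+1},v^k),\qquad y(\omega^k)=y^k,\qquad\omega^{k+1}=U\omega^k.
\end{equation}
Therefore
\begin{equation}\label{wom}
\|w^t-w^{t+1}\|\le C\|\omega^{t-1}-\omega^t\|\qquad(t\ge2).
\end{equation}
On the other hand, $\omega^{k+1}$ is a $C$-Lipschitz function of $w^k$ that maps $\W^*$ into $\Fix U$. Hence
\begin{equation}\label{omw}
\dist(\omega^1,\Fix U)\le C\dist(w^0,\W^*),\qquad\|\omega^{t+1}-\omega^{t+2}\|\le C\|w^t-w^{t+1}\|.
\end{equation}
The upper bound on $E(t)$ follows from \eqref{wom} and the first part of \eqref{omw}.

Conversely, let $\{\omega^k\}_{k\ge-1}$ be any orbit of $U$, and define $u^{k+1},v^k,y^k$ by \eqref{dict}. Then \eqref{om} and \eqref{opt} hold for $k\ge0$, so $\{w^k\}_{k\ge0}$ is a run of Algorithm 1. By Lipschitz continuity, $\dist(w^0,\W^*)\le C\dist(\omega^{-1},\Fix U)$. The second part of \eqref{omw} now gives the lower bound on $E(t)$.

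The first inequality in \eqref{res} is immediate from \eqref{opt}. For the second, take any $p\in\partial\vartheta(x^k)$; if there is none, then $\Res(w^k)=\infty$. By \eqref{opt},
\begin{align*}
p_u^{k+1}-p_u+M_1(u^{k+1}-u^k)&=\B_1^\top y^k-p_u-\rho\B_1^\top(\A x^k-b),\\
p_v^{k+1}-p_v+M_2(v^{k+1}-v^k)&=\B_2^\top y^k-p_v-\gamma\rho\B_2^\top r^k.
\end{align*}
Using monotonicity, we bound in turn $u^{k+1}-u^k$, $r^k$, $v^{k+1}-v^k$ and $y^{k+1}-y^k$ by $C(\|\A^\top y^k-p\|+\|\A x^k-b\|)$.
\end{proof}

For two points $\omega,\omega'$ we write $\Delta\omega=\omega-\omega'$, $\Delta x=x(\omega)-x(\omega')$, and so on. We also put
\[
d(\omega,\omega')=\|\omega-\omega'\|^2-\|U\omega-U\omega'\|^2,\qquad\sigma_\gamma=\min\Big\{\frac{2-\gamma}{\gamma},1\Big\}.
\]

\begin{lemma}\label{diss}
For every instance in $\cC$, all $\omega,\omega'$, and all $(\xi,\eta)\in\R^n\times\R^\ell$, we have
\begin{gather}
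\ip{\Phi(\xi,\eta)}{\Delta s}=\ip{\xi}{\Delta p}+\ip{\eta}{\A\Delta x}+\ip{\A\xi}{\rho\A\Delta x-\Delta y},\label{key}\\
d(\omega,\omega')\ge2\ip{\Delta x}{\Delta p}+\sigma_\gamma\|\Delta s\|^2,\label{fejer}\\
\dist^2(\Delta x,\K)+\dist^2(\Delta y,\Y)+\|\Delta p-\A^\top\Pi_\Y\Delta y\|^2\le C\,d(\omega,\omega'),\label{near}\\
\|\Delta\omega-\Phi(\Pi_\K\Delta x,\Pi_\Y\Delta y)\|^2\le C\,d(\omega,\omega').\label{near2}
\end{gather}
\end{lemma}
\begin{proof}
Write $\xi=(\xi_u,\xi_v)$. By \eqref{R1} and \eqref{R2}, the left side of \eqref{key} equals
\[
\ip{\xi}{\Delta p-\A^\top\Delta y}+\rho\ip{\B_1\xi_u}{\A\Delta x}+\ip{\eta+\rho\B_2\xi_v}{\A\Delta x},
\]
which is the right side. Taking $(\xi,\eta)=(\Delta x,\Delta y)$ and using \eqref{R2}, we get
$\ip{\Delta\omega}{\Delta s}=\ip{\Delta x}{\Delta p}+\gamma^{-1}\|\Delta s_2\|^2+\|\Delta s_1\|^2$. Therefore
\[
d(\omega,\omega')=2\ip{\Delta\omega}{\Delta s}-\|\Delta s\|^2
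=2\ip{\Delta x}{\Delta p}+\|\Delta s_1\|^2+\frac{2-\gamma}{\gamma}\|\Delta s_2\|^2,
\]
which proves \eqref{fejer}.

By \eqref{fejer}, \eqref{mono}, \eqref{R1} and \eqref{R2}, each of the vectors
\[
\Delta s,\quad\A\Delta x,\quad\Delta p-\A^\top\Delta y,\quad\Delta x_i\ (i\in\cS),\quad\Delta p_i\ (i\in\D)
\]
has squared norm at most $Cd(\omega,\omega')$. The same then holds for $\A_i^\top\Delta y$ $(i\in\D)$. Now $\K$ is the kernel of $\xi\mapsto(\A\xi,(\xi_i)_{i\in\cS})$, and $\Y$ is the kernel of $\eta\mapsto(\A_i^\top\eta)_{i\in\D}$. The distance to the kernel of a fixed linear map is at most a constant times the norm of the image. This gives \eqref{near}, and \eqref{near2} follows from \eqref{R2}.
\end{proof}

By \eqref{fejer}, $U$ is nonexpansive. Along any orbit $\omega^k=U^k\omega^0$, put
\[
s^k=\omega^k-\omega^{k+1},\qquad R_k=\dist(\omega^k,\Fix U).
\]
Then $\|s^k\|$ and $R_k$ are nonincreasing, and $\|\omega^k-\omega^{k'}\|\le2R_t$ for $k,k'\ge t$. Part (I) of the next theorem is the known result \cite{HY,FHLY,HZL} in the present variables.

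\begin{theorem}\label{conv}
Let \eqref{par} hold, and consider any instance in $\cC$.

\noindent{\rm(I)} Every orbit of $U$ converges to a point of $\Fix U$, and $\|s^t\|^2\le R_0^2/(\sigma_\gamma(t+1))$. Every run of Algorithm 1 converges to a point of $\W^*$.

\noindent{\rm(II)} If the structure has type I, then $R_t^2\le\theta^tR_0^2$ for some $\theta\in(0,1)$ that is independent of the instance.
\end{theorem}
\begin{proof}
(I) For $\omega^*\in\Fix U$, \eqref{fejer} gives $\sigma_\gamma\sum_k\|s^k\|^2\le\|\omega^0-\omega^*\|^2$. This yields the rate, because $\|s^k\|$ is nonincreasing. The orbit is bounded and its cluster points are fixed points. Its distance to each fixed point is nonincreasing, so it converges. The claim about $w^k$ follows from \eqref{dict}.

(II) Here $\K=\{0\}$ and $\Y=\ker\A^\top$. Thus $\Fix U=\Phi(\W^*)$ is invariant under translation by $\Phi(0,\eta)$ for $\eta\in\Y$. Let $\omega^*$ be a fixed point nearest to $\omega^k$. By \eqref{near2}, $R_k^2\le Cd(\omega^k,\omega^*)\le C(R_k^2-R_{k+1}^2)$, where we may take $C>1$.
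\end{proof}

\section{The worst-case convergence rate in a nonergodic sense}
We first prove the faster upper bound, then the two lower bounds, and finally combine them. Condition \eqref{par} is in force throughout.

\subsection{A worst-case $\cO(1/t^2)$ rate without overlapping null pairs}
The first lemma says that $I-U$ has a property close to the angle-boundedness studied in \cite{BH}. For linear contractions, such sector conditions lead to the Ritt estimate $\|U^t(I-U)\|=\cO(1/t)$ through resolvent bounds; see \cite{BS}. Our map is nonlinear, and we work with differences along an orbit instead.

\begin{lemma}\label{angle}
Suppose that the structure is not of type III. There is $\kappa\ge1$ such that, for every instance in $\cC$ and any four points $z^1,\dots,z^4\in\R^{n+\ell}$,
\[
\big|\ip{z^1-z^2}{s(z^3)-s(z^4)}\big|\le\kappa\sum_{1\le\alpha<\beta\le4}d(z^\alpha,z^\beta).
\]
\end{lemma}
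\begin{proof}
Let $\Delta$ and $d$ refer to the pair $(z^1,z^2)$, and let $\Delta'$ and $d'$ refer to $(z^3,z^4)$. Put $\xi=\Pi_\K\Delta x$ and $\eta=\Pi_\Y\Delta y$. Since $\A\xi=0$, relations \eqref{key}, \eqref{fejer} and \eqref{near2} give
\[
|\ip{\Delta\omega}{\Delta's}|\le|\ip{\xi}{\Delta'p}|+|\ip{\A^\top\eta}{\Delta'x}|+C\sqrt{dd'}.
\]
The vector $\A^\top\eta-\Pi_\cL\Delta p=\Pi_\cL(\A^\top\eta-\Delta p)$ is orthogonal to $\K$, and its norm is at most $C\sqrt d$ by \eqref{near}. So its inner product with $\Delta'x$ is at most $C\sqrt d\,\dist(\Delta'x,\K)\le C\sqrt{dd'}$ in absolute value. Consequently,
\[
|\ip{\Delta\omega}{\Delta's}|\le|\ip{\Delta'p}{\Pi_\K\Delta x}|+|\ip{\Pi_\cL\Delta p}{\Delta'x}|+C\sqrt{dd'}.
\]
Apply Lemma \ref{eb} to the pairs $(\Delta x,\Delta'p)$ and $(\Delta'x,\Delta p)$. By \eqref{near}, both products of distances are at most $C\sqrt{dd'}$. We obtain
\[
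|\ip{\Delta\omega}{\Delta's}|\le\Lambda\sum_{i=1}^m\big(|\ip{\Delta x_i}{\Delta'p_i}|+|\ip{\Delta'x_i}{\Delta p_i}|\big)+C(d+d').
\]
Lemma \ref{four} and \eqref{fejer} complete the proof.
\end{proof}

\begin{lemma}\label{second}
Under the assumptions of Lemma \ref{angle}, every orbit of $U$ satisfies
\[
\sum_{k=t}^\infty\|\omega^k-2\omega^{k+h}+\omega^{k+2h}\|^2\le16\kappa h^3\|s^t\|^2\qquad(t\ge0,\ h\ge1).
\]
\end{lemma}
\begin{proof}
Put $\zeta^k=\omega^k-\omega^{k+h}$. Since $\|\zeta^{k+h}\|\le\|\zeta^k\|$,
\[
\|\zeta^k-\zeta^{k+h}\|^2\le2\ip{\zeta^k}{\zeta^k-\zeta^{k+h}}
=2\sum_{j=0}^{h-1}\ip{\omega^k-\omega^{k+h}}{s^{k+j}-s^{k+j+h}}.
\]
Apply Lemma \ref{angle} to the $j$th term and sum over $k\ge t$. For integers $\alpha,\beta\ge0$, telescoping gives
\[
\sum_{k=t}^\infty d(\omega^{k+\alpha},\omega^{k+\beta})\le\|\omega^{t+\alpha}-\omega^{t+\beta}\|^2\le(\alpha-\beta)^2\|s^t\|^2.
\]
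The six gaps between $0,h,j,j+h$ are $h,h,j,j,h-j,h+j$. Their squares add up to $4h^2+4j^2\le8h^2$. The total is therefore at most $2h\kappa\cdot8h^2\|s^t\|^2$.
\end{proof}

We recover first differences from second differences by the dyadic identity that underlies Marchaud's inequality \cite{DL}.

\begin{theorem}\label{upper}
Suppose that the structure is not of type III. For every instance in $\cC$, every orbit of $U$ satisfies
\[
\|s^t\|\le\frac{12800\,\kappa R_0}{t}\quad(t\ge1),\qquad\text{and}\qquad t\|s^t\|\to0.
\]
\end{theorem}
\begin{proof}
If $N\ge1$ is a power of two, then
\[
s^k=\frac{\omega^k-\omega^{k+N}}{N}+\sum_{h\in\{1,2,4,\dots\},\ h<N}\frac{\omega^k-2\omega^{k+h}+\omega^{k+2h}}{2h}.
\]
Take the $\ell^2$ norm over $k=t,\dots,2t-1$. By Lemma \ref{second} and $2/(\sqrt2-1)<5$,
\[
\sqrt t\,\|s^{2t}\|\le\frac{2\sqrt t\,R_t}{N}+2\sqrt\kappa\,\|s^t\|\sum_h\sqrt h
\le\frac{2\sqrt t\,R_t}{N}+5\sqrt{\kappa N}\,\|s^t\|.
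\]
If $t\ge400\kappa$, choose $N$ with $t/(800\kappa)<N\le t/(400\kappa)$. This gives
\begin{equation}\label{rec}
\|s^{2t}\|\le\frac14\|s^t\|+\frac{1600\,\kappa R_t}{t}.
\end{equation}
If $1\le t<400\kappa$, then \eqref{rec} holds because $\|s^{2t}\|\le2R_t$.

Put $a_t=t\|s^t\|$. Then $a_1\le2R_0$, and \eqref{rec} says that $a_{2t}\le\frac12a_t+3200\kappa R_t$. By induction, $a_{2^j}\le6400\kappa R_0$ for all $j$. Since $R_t\to0$ by Theorem \ref{conv}, the same recursion gives $a_{2^j}\to0$. Finally, $a_t\le2a_{2^j}$ for $2^j\le t<2^{j+1}$.
\end{proof}

\subsection{Worst-case lower bounds}
The slow instances consist of quadratic functions restricted to subspaces. For the constraint $x_1=x_2$, slow convergence is known to come from two nearly parallel lines \cite{DY1,CSYZZ}. For general matrices the iteration cannot be computed explicitly, so we use the first-order reduction of perturbation theory \cite{Kato}.

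Let $J=\operatorname{diag}(J_1,\dots,J_m)$, where each $J_i$ is symmetric and $0\preceq J_i\preceq I$. The \emph{instance defined by $J$} has $b=0$ and
\[
\vartheta_i(x_i)=\tfrac12x_i^\top(J_i^\dagger-I)x_i\quad\text{if }x_i\in\operatorname{range}J_i,\qquad\vartheta_i(x_i)=+\infty\quad\text{otherwise},
\]
where $J_i^\dagger$ is the pseudoinverse. The graph of $\partial\vartheta$ is $\{(Jz,(I-J)z)\mid z\in\R^n\}$. Hence $0\in\W^*$ and $U$ is linear.

Each of the two inclusions in \eqref{tri} now becomes a linear system with matrix $I-J'+M_jJ'$, where $J'$ is the part of $J$ for that group. This matrix is invertible. Indeed, if it annihilates $z$, then the inner product with $J'z$ gives $J'z=0$, and then $z=0$. So, if $J$ depends smoothly on a parameter $\varepsilon$, the linear maps $\omega\mapsto(x,y,p)$ and $U=U_\varepsilon$ also depend smoothly on $\varepsilon$.

\begin{lemma}\label{pert}
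Let $J(\varepsilon)$, $\varepsilon\in[0,1]$, be a smooth family that defines instances in $\cC$. Let $(x^*,y^*)$ be a KKT point for $\varepsilon=0$. Suppose that there are no triples $(x,y,p)$, with $p\in\partial\vartheta(x)$ in the instance $J(\varepsilon)$, such that, as $\varepsilon\downarrow0$,
\begin{equation}\label{obs}
(x,p)\to(x^*,\A^\top y^*),\qquad\|\A x\|+\|p-\A^\top y\|=\cO(\varepsilon^2).
\end{equation}
Then $\inf_{t\ge1}t^2E_U(t)>0$. If the family is smooth and defines instances in $\cC$ on all of $[-1,1]$, then $\inf_{t\ge1}tE_U(t)>0$.
\end{lemma}
\begin{proof}
In this proof the constants may depend on the family. Write $U_\varepsilon=U_0+\varepsilon U'+\cO(\varepsilon^2)$, and recall that $\|U_\varepsilon\|\le1$. A linear contraction and its transpose have the same fixed vectors, so $F:=\ker(I-U_0)$ satisfies $F^\perp=\operatorname{range}(I-U_0)$. Let $Z=\Pi_FU'|_F$. For $\varphi\in F$, the inequality $\ip{\varphi}{U_\varepsilon\varphi}\le\|\varphi\|^2$ gives $\varepsilon\ip{\varphi}{Z\varphi}\le\cO(\varepsilon^2)$. Thus $Z+Z^\top\preceq0$, and $Z+Z^\top=0$ if both signs of $\varepsilon$ are allowed.

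We claim that $Z\ne0$. Let $\omega^*=\Phi(x^*,y^*)\in F$. If $Z\omega^*=0$, then $U'\omega^*=(I-U_0)z$ for some $z$, and so $(I-U_\varepsilon)(\omega^*+\varepsilon z)=\cO(\varepsilon^2)$. By \eqref{R1}--\eqref{R2}, the triples belonging to $\omega^*+\varepsilon z$ would satisfy \eqref{obs}. This proves the claim.

It follows that $Z$ has an eigenvalue $\lambda\ne0$. Otherwise its trace would vanish, which forces $Z+Z^\top=0$, and a nilpotent skew-symmetric map is zero. We have $\operatorname{Re}\lambda\le0$, with equality if both signs of $\varepsilon$ are allowed.

Let $\varphi$ be a complex eigenvector for $\lambda$. Since $\Pi_F(U'\varphi-\lambda\varphi)=0$, there is $\psi$ with $U'\varphi-\lambda\varphi=(I-U_0)\psi$. For small $\varepsilon>0$, the unit vector $\varphi_\varepsilon=(\varphi+\varepsilon\psi)/\|\varphi+\varepsilon\psi\|$ satisfies $\|U_\varepsilon\varphi_\varepsilon-e^{\varepsilon\lambda}\varphi_\varepsilon\|\le C\varepsilon^2$. Because $\|U_\varepsilon\|\le1$ and $|e^{\varepsilon\lambda}|\le1$, this implies
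\[
\|U_\varepsilon^t\varphi_\varepsilon\|\ge|e^{t\varepsilon\lambda}|-Ct\varepsilon^2,\qquad
\|U_\varepsilon^t(I-U_\varepsilon)\varphi_\varepsilon\|\ge|1-e^{\varepsilon\lambda}|\,\|U_\varepsilon^t\varphi_\varepsilon\|-C\varepsilon^2.
\]
Take $\varepsilon=c_0/t$ in general, and $\varepsilon=c_0/\sqrt t$ if $\operatorname{Re}\lambda=0$. For a sufficiently small $c_0>0$, independent of $t\ge1$, the first right side is at least $1/2$ and the second is at least $|\lambda|\varepsilon/8$. A real matrix has the same operator norm on real and on complex vectors. So some real unit vector $\omega$ satisfies $\|U_\varepsilon^t\omega-U_\varepsilon^{t+1}\omega\|\ge|\lambda|\varepsilon/8$. Since $0\in\Fix U_\varepsilon$, we conclude that $E_U(t)\ge|\lambda|^2\varepsilon^2/64$.
\end{proof}

\begin{theorem}\label{lower}
For all $t\ge1$, $E_U(t)\ge c/t^2$ if the structure is not of type I, and $E_U(t)\ge c/t$ if it is of type III.
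\end{theorem}
\begin{proof}
The choice $J_i=(1+\mu)^{-1}I$ gives $\vartheta_i=\frac\mu2\|\cdot\|^2$, which is admissible in every block. The choice $J_i=I$ gives the zero function, which is admissible for $i\notin\cS$. The choice $J_i=0$ gives the indicator of $\{0\}$, which is admissible for $i\notin\D$. In each of three cases we construct a family and show that \eqref{obs} is impossible. Note that \eqref{obs} implies
\begin{equation}\label{obs2}
\ip{\xi}{p}=\cO(\varepsilon^2)\quad\text{for }\xi\in\K,\qquad\ip{\pi}{x}=\cO(\varepsilon^2)\quad\text{for }\pi\in\cL.
\end{equation}

(a) Let $0\ne\xi\in\K$. Take $J_i=(1+\mu)^{-1}I$ for $i\in\cS$, and $J_i=(1+\varepsilon\mu)^{-1}I$ otherwise. These instances lie in $\cC$ for $\varepsilon\in[0,1]$, and $(\xi,0)$ is a KKT point for $\varepsilon=0$. We have $p_i=\varepsilon\mu x_i$ for $i\notin\cS$. Under \eqref{obs} this gives $\ip{\xi}{p}=\varepsilon\mu(\|\xi\|^2+o(1))$, contrary to \eqref{obs2}.

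(b) Let $0\ne\pi=\A^\top\eta$ with $\eta\in\Y$. Take $J_i=(1+\mu)^{-1}I$ for $i\in\D$, and $J_i=\varepsilon(\varepsilon+\mu)^{-1}I$ otherwise. These instances lie in $\cC$ for $\varepsilon\in[0,1]$, and $(0,\eta)$ is a KKT point for $\varepsilon=0$. We have $x_i=\varepsilon p_i/\mu$ for $i\notin\D$. Under \eqref{obs} this gives $\ip{\pi}{x}=\varepsilon\mu^{-1}(\|\pi\|^2+o(1))$, contrary to \eqref{obs2}.

(c) Let $(\xi,\pi)$ be an overlapping null pair, with $\pi=\A^\top\eta$ and $\eta\in\Y$. For $\varepsilon\in[-1,1]$ put
\begin{equation}\label{tilt}
J_i(\varepsilon)=
\begin{cases}
(1+\mu)^{-1}I&\text{if }\xi_i=0,\ \pi_i=0,\\
I&\text{if }\xi_i\ne0,\ \pi_i=0,\\
0&\text{if }\xi_i=0,\ \pi_i\ne0,\\
\Pi_{\operatorname{span}(\xi_i+\varepsilon\pi_i)}&\text{if }\xi_i\ne0,\ \pi_i\ne0.
\end{cases}
\end{equation}
The family is smooth because $\xi_i\perp\pi_i$. It lies in $\cC$, since $\xi_i\ne0$ implies $i\notin\cS$ and $\pi_i\ne0$ implies $i\notin\D$. For $\varepsilon=0$, $(\xi,\eta)$ is a KKT point. Suppose that \eqref{obs} holds. Blocks of the first three kinds contribute nothing to $\ip{\pi}{x}$. In a block of the fourth kind, $x_i$ is a multiple of $\xi_i+\varepsilon\pi_i$ by a factor tending to $1$, so $\ip{\pi_i}{x_i}=\varepsilon(\|\pi_i\|^2+o(1))$. There is at least one such block, which contradicts \eqref{obs2}.

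The theorem now follows from Lemma \ref{pert}.
\end{proof}

\subsection{The trichotomy}
\begin{theorem}\label{main}
Fix a structure $(\A,\cS,\D)$, moduli $0<\mu\le\nu$, and parameters satisfying \eqref{par}. There are $c,C>0$ and $\theta\in(0,1)$ such that, for all $t\ge1$,
\begin{align*}
E(t)&\le C\theta^t&&\text{if the structure has type I},\\
c/t^2\le E(t)&\le C/t^2&&\text{if the structure has type II},\\
c/t\le E(t)&\le C/t&&\text{if the structure has type III}.
\end{align*}
The same bounds hold with $\Res(w^t)^2$ in place of $\|w^t-w^{t+1}\|^2$ in \eqref{E}. For types I and II, every run of Algorithm 1 on an instance in $\cC$, with optimal value $\vartheta^*$, satisfies
\begin{equation}\label{little}
\|w^t-w^{t+1}\|+\Res(w^t)+|\vartheta(x^t)-\vartheta^*|=o(1/t).
\end{equation}
\end{theorem}
\begin{proof}
Theorems \ref{conv}, \ref{upper} and \ref{lower} give the three estimates for $E_U(t)$; for type I we use $\|s^t\|\le2R_t$. Lemma \ref{equiv} transfers them to $E(t)$ and to the KKT residual. The first two terms of \eqref{little} are $o(1/t)$ by Theorem \ref{upper}, \eqref{wom} and \eqref{res}. For $(x^*,y^*)\in\W^*$ and $p\in\partial\vartheta(x^t)$, convexity gives
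\[
\ip{y^*}{\A x^t-b}\le\vartheta(x^t)-\vartheta^*\le\ip{p-\A^\top y^t}{x^t-x^*}+\ip{y^t}{\A x^t-b}.
\]
Since $\{w^t\}$ is bounded, the third term of \eqref{little} is $\cO(\Res(w^t))$.
\end{proof}

\begin{remark}\label{meaning}
The null pairs are exactly the differences $(x-x',\A^\top(y-y'))$ of two KKT points of one instance in $\cC$. Indeed, for such a difference the inner products in \eqref{mono} add up to zero, so each of them vanishes, and \eqref{mono} places the difference in $\K\times\cL$. Conversely, \eqref{tilt} with $\varepsilon=0$ realizes any null pair. The worst-case rate is thus determined by the ways in which solutions can fail to be unique. It is linear exactly when $(x^*,\A^\top y^*)$ is unique for every instance. It is $\Theta(1/t)$ exactly when some instance has two KKT points that differ in both $x_j$ and $\A_j^\top y$ for the same block $j$.
\end{remark}

\section{Determination of the type and applications}
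Type I is recognized by computing $\K$ and $\cL$. This section shows how to separate types II and III. Let $\N$ be the set of blocks outside $\cS\cup\D$. For an index set $I$, let $n_I=\sum_{i\in I}n_i$ and $x_I=(x_i)_{i\in I}$. Let $\K_j$ and $\cL_j$ be the images of $\K$ and $\cL$ under $x\mapsto x_j$.

\begin{theorem}\label{rank}
Suppose that $\cS\cap\D=\emptyset$. The structure has type III if and only if some block $j$ satisfies $n_j\ge2$, $\K_j\ne\{0\}$ and $\cL_j\ne\{0\}$. The ``only if'' part holds for all $\cS$ and $\D$.
\end{theorem}
\begin{proof}
An overlapping null pair has two nonzero orthogonal vectors in one block, which proves necessity. Conversely, let $j$ be as stated; then $j\in\N$. Choose subspaces $V_i\subseteq\R^{n_i}$ for $i\ne j$, with $V_i=\{0\}$ for $i\in\cS$ and $V_i=\R^{n_i}$ for $i\in\D$. Put
\[
V=\sum_{i\ne j}\A_iV_i,\qquad X=\{x_j\mid\A_jx_j\in V\},\qquad\text{so that}\qquad X^\perp=\A_j^\top V^\perp .
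\]
For the smallest choice of the $V_i$ we have $X^\perp=\cL_j$, so $\dim X\le n_j-1$. For the largest choice we have $X=\K_j$, so $\dim X\ge1$. Enlarging one $V_i$ by one dimension raises $\dim X$ by at most one. As $n_j\ge2$, some choice gives $1\le\dim X\le n_j-1$.

For this choice, take $0\ne\xi_j\in X$ and $\xi_i\in V_i$ $(i\neq j)$ with $\A\xi=0$, and take $\eta\in V^\perp$ with $\A_j^\top\eta\ne0$. Then $\xi\in\K$ and $\eta\in\Y$, and every $\A_i\xi_i$ lies in $V$. So $(\xi,\A^\top\eta)$ is an overlapping null pair.
\end{proof}

A block that is both smooth and strongly convex, such as a least-squares term, can make this test insufficient.

\begin{example}\label{ex}
Let $m=4$, $n_i=2$ and $\cS=\D=\{4\}$. For $Q\in\R^{2\times2}$, consider the constraints
\[
x_1+Q^\top x_2-(I+Q^\top)x_3=b_1,\qquad x_2-x_3+x_4=b_2 .
\]
Here $\K=\{(\alpha,\alpha,\alpha,0)\}$ and $\cL=\{(\beta,Q\beta,-(I+Q)\beta,0)\}$ with $\alpha,\beta\in\R^2$, so $\K_1=\cL_1=\R^2$. An overlapping null pair exists exactly when there are nonzero $\alpha,\beta$ with $\alpha\perp\beta$ and $\alpha\perp Q\beta$. Hence $E(t)=\Theta(1/t)$ if $Q$ has a real eigenvalue, and $E(t)=\Theta(1/t^2)$ if it has none. In the second case the faster rate holds for arbitrary closed proper convex $\vartheta_1,\vartheta_2,\vartheta_3$ on the plane, as long as a KKT point exists.
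\end{example}

The next two proofs share a construction. Let $\K'$ and $\cL'$ be orthogonal subspaces of $\R^{n_\N}$ with $\dim\K'+\dim\cL'=n_\N-n_{\cS\cap\D}$. Let the rows of $F_1$ be a basis of $\cL'$, and let the rows of $F_2$ be a basis of $(\K'+\cL')^\perp$. Define
\begin{equation}\label{real}
\A x=\big(F_1x_\N,\ \ F_2x_\N+x_{\cS\cap\D},\ \ x_{\D\setminus\cS}\big).
\end{equation}
This matrix has $\dim\cL'+n_\D$ rows. By \eqref{KL}, its subspaces $\K$ and $\cL$ are $\K'$ and $\cL'$, extended by zero outside $\N$.

\begin{theorem}\label{generic}
Fix $\ell$, $n_1,\dots,n_m$, $\cS$ and $\D$. If
\begin{equation}\label{dim}
n_\D<\ell<n-n_\cS\qquad\text{and}\qquad\sum_{i\in\N}(n_i-1)>n_{\cS\cap\D},
\end{equation}
then the set of matrices $\A\in\R^{\ell\times n}$ of type III has nonempty interior. Otherwise it has Lebesgue measure zero.
\end{theorem}
\begin{proof}
If $\ell\le n_\D$, then $\Y=\{0\}$ for almost every $\A$. If $\ell\ge n-n_\cS$, then $\K=\{0\}$ for almost every $\A$. Next suppose that the second inequality in \eqref{dim} fails. An overlapping null pair can be scaled to $(\xi,\A^\top\eta)$ with unit vectors $\xi\in\K$ and $\eta\in\Y$. The set $I=\{i\in\N\mid\xi_i\ne0\}$ is nonempty, and $\xi$ is supported in $I\cup(\D\setminus\cS)$. For fixed $I$, the pairs of unit vectors $(\xi,\eta)$ with these support properties form a manifold of dimension $n_I+n_{\D\setminus\cS}+\ell-2$.

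Given $(\xi,\eta)$, write $\A=\eta\pi^\top+\A'$ with $\eta^\top\A'=0$. The matrix must satisfy
\[
\A'\xi=0,\qquad\pi_i=0\ (i\in\D),\qquad\pi_i^\top\xi_i=0\ (i\in I).
\]
These are $(\ell-1)+n_\D+|I|$ independent linear conditions. Thus the triples $(\xi,\eta,\A)$ form a smooth vector bundle of total dimension
\[
\ell n+\sum_{i\in I}(n_i-1)-n_{\cS\cap\D}-1<\ell n .
\]
Its projection to $\R^{\ell\times n}$ has measure zero, and there are finitely many sets $I$.

Now assume \eqref{dim}. Put $k_1=n-n_\cS-\ell\ge1$ and $k_2=\ell-n_\D\ge1$. Then $k_1+k_2=n_\N-n_{\cS\cap\D}\ge|\N|+1$. Choose $j\in\N$ with $n_j\ge2$, and partition $\N\setminus\{j\}$ into $I_1$ and $I_2$ with $|I_1|\le k_1-1$ and $|I_2|\le k_2-1$. In $\R^{n_\N}$, take orthonormal vectors $a,a'$ in block $j$, and a unit vector $e_i$ in each block $i\ne j$. Put
\[
\xi=a+\sum_{i\in I_2}e_i,\qquad\pi=a'+\sum_{i\in I_1}e_i .
\]
The subspaces $\operatorname{span}\{\xi,\ e_i-a'\ (i\in I_1)\}$ and $\operatorname{span}\{\pi,\ e_i-a\ (i\in I_2)\}$ are orthogonal. Enlarge them to orthogonal subspaces $\K'$ and $\cL'$ of dimensions $k_1$ and $k_2$, and define $\A$ by \eqref{real}. This matrix has $\ell$ rows, and $(\xi,\pi)$ is an overlapping null pair for it.

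We show that the pair persists under small perturbations $\hat\A$ of $\A$. The blocks of $\A$ outside $\cS$ form a matrix of full row rank, and those in $\D$ form one of full column rank. So $\K(\hat\A)$ and $\Y(\hat\A)$ have bases that depend smoothly on $\hat\A$. On $\K(\hat\A)\times\Y(\hat\A)$ consider the equations
\[
x_i^\top\hat\A_i^\top y=0\qquad(i\in\N\setminus\{j\}).
\]
At the given solution, the derivative of their left sides in the direction $e_i-a'\in\K'$ $(i\in I_1)$, or $e_i-a\in\cL'$ $(i\in I_2)$, is the $i$th unit vector. The derivative is therefore surjective, and the implicit function theorem provides a nearby solution for every $\hat\A$ near $\A$. The corresponding equations for $i\notin\N$ hold automatically, and the one for $i=j$ follows from $y^\top\hat\A x=0$. By continuity, $x_j\ne0$ and $\hat\A_j^\top y\ne0$.
\end{proof}

\begin{theorem}\label{hard}
For rational matrices $\A$ and $\cS=\D=\{m\}$, it is NP-hard to decide whether the structure has type III or type II. Here the number and the sizes of the blocks are part of the input.
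\end{theorem}
\begin{proof}
The partition problem asks whether a given $z\in\mathbb Z^N$, $N\ge2$, is orthogonal to some vector in $\{-1,1\}^N$. It is NP-complete \cite{Karp}. Write the following bilinear forms in $\alpha,\beta\in\R^N$ as $\alpha^\top Q_i\beta$, $i=1,\dots,m-2$:
\[
\alpha_j\beta_k-\alpha_k\beta_j\ (j<k),\qquad\alpha_j\beta_j-\alpha_1\beta_1\ (j>1),\qquad(z^\top\alpha)(z^\top\beta).
\]
For nonzero $\alpha$ and $\beta$, they all vanish exactly when $\beta$ is a multiple of $\alpha$, all $|\alpha_j|$ are equal, and $z^\top\alpha=0$.

Put $Q_{m-1}=-\sum_{i\le m-2}Q_i$. In $(\R^N)^{m-1}$, the subspaces $\K'=\{(\alpha,\dots,\alpha)\}$ and $\cL'=\{(Q_1\beta,\dots,Q_{m-1}\beta)\}$ are orthogonal. The forms of the first kind show that $\beta\mapsto(Q_i\beta)_i$ is injective, so both subspaces have dimension $N$. Take $n_m=(m-3)N$ and define $\A$ by \eqref{real} with rational bases, which takes polynomial time. The structure is not of type I. It has an overlapping null pair exactly when all the forms vanish at some nonzero $\alpha,\beta$, that is, exactly when the partition problem is solvable.
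\end{proof}

We close with two applications.

\begin{example}[Two blocks]
Let $m=2$, and let $\A_1,\A_2$ have full column rank. A strongly convex block gives $\K=\{0\}$. A smooth block whose matrix has full row rank gives $\cL=\{0\}$. Either property excludes type III, and the two together give type I. This is how the sufficient conditions of \cite{DeY,DY2} fit into the classification. In this finite-dimensional setting, no bound on the penalty parameter is involved.
\end{example}

\begin{example}[Calibration of correlation matrices]
The test problem of \cite{HZL} minimizes $\frac12\|X-\bar X\|_F^2$ over the positive semidefinite matrices in a box. It is split into three copies $X_1=X_2=X_3$. Each copy carries the quadratic term and one of the two constraints. Thus $\cS=\{1,2,3\}$, $\D=\emptyset$, $\K=\{0\}$ and $\cL\ne\{0\}$, so the structure has type II. A KKT point exists if the box contains a positive definite matrix. In that case \eqref{little} improves the bound $\|w^t-w^{t+1}\|^2=\cO(1/t)$ of \cite{HZL} to $o(1/t^2)$ for all parameters satisfying \eqref{par}. One admissible choice is $P_1=P_2=\tau I$ with $\tau\ge\rho$, and $P_3\succeq0$. (The experiments in \cite{HZL} use $\tau=1/2$ with unit penalty, which \eqref{par} does not cover.)

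The structure still has type II if only one copy carries the quadratic term. If no copy is prescribed to be strongly convex or smooth, and the matrices have order at least two, then it has type III by Theorem \ref{rank}. The lower bounds refer to these classes of problems, and not to the particular calibration objective.
\end{example}

\section{Conclusions}
For fixed constraint matrices, prescribed smooth and strongly convex blocks, and parameters satisfying \eqref{par}, the worst-case nonergodic rate of the multi-block L-GADMM over problems with a KKT point is linear, $\Theta(1/t^2)$ or $\Theta(1/t)$. The known bound $\cO(1/t)$ is sharp exactly when there is an overlapping null pair. This is a property of the model alone. It is a rank condition when $\cS\cap\D=\emptyset$, it occurs with positive measure exactly under \eqref{dim}, and it is NP-hard to recognize in general. The constant $\Lambda$ in Lemma \ref{eb} comes from a compactness argument, so the result identifies the order in $t$ but gives no explicit iteration count.

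\end{document}
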